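# Optimal Error Rates for Stable Dual Regularized Optimal Transport

Claude

*Autonomous unpublished manuscript*

## Abstract

Sonthalia and Gilbert's Dual Regularized Optimal Transport (DROT) comes with an $O(1/\gamma)$ error bound whose constant depends on the regularizer and on the number of points. In this paper, we determine how small the choice of regularizer can make this error. We take the squared Euclidean cost on at most $n$ sources and $n$ targets in $[0,1]^d$, with $d$ fixed. We allow every nonnegative convex function of the two price vectors that makes the prices $\gamma$-Lipschitz in the masses, from $\ell_1$ to $\ell_\infty$. The best worst-case error has order $1/\gamma$ for $d\le3$, order $\log\min(n,\gamma)/\gamma$ for $d=4$, and order $\min(n^{1-4/d}/\gamma,\gamma^{-2/(d-2)})$ for $d\ge5$. An explicit regularizer that only destroys mass attains these rates. For $d\ge3$, regularizers in this class that only create mass have worst-case error $\Omega(\min(1,n^{1-2/d}/\gamma))$, so they cannot converge uniformly in $n$.

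## 1 Introduction

The dual variables of optimal transport are prices for picking up and delivering goods. They can jump under an arbitrarily small change in supply or demand. Regularizing them removes the jumps, but it also changes the transport cost and creates or destroys mass. This paper asks how much of that change is unavoidable.

### 1.1 Background

Sonthalia and Gilbert (2020) subtract $(\phi(f)+\varphi(g))/\gamma$ from the dual objective and keep the dual constraints. They give $O(1/\gamma)$ bounds for the error in the value and in the marginals. They also observe that the choice of $\phi,\varphi$ decides whether mass is created or destroyed. For their quadratic regularizer, the hidden constant can have order $n$, even on a line. Other error bounds (Blondel, Seguy, and Rolet 2018; Nenna, Pegon, and Tocquec 2025) and stability bounds (González-Sanz and Nutz 2026) also concern prescribed penalties and do not identify the best one.

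Two other lines of work are close to ours. In online learning, the best strongly convex regularizer is characterized abstractly through martingale inequalities (Pisier 1975; Srebro, Sridharan, and Tewari 2011; Gatmiry, Schneider, and Jegelka 2024). In statistics, the known rates for the empirical quadratic transport cost change at dimension four (Chizat et al. 2020; Manole and Niles-Weed 2024). Since stability implies generalization (Bousquet and Elisseeff 2002), those rates suggest our exponents for $d\ne4$. At $d=4$, the chaining method behind them gives only a squared logarithm for our problem. To our knowledge, neither the exact order at $d=4$ nor a separation between creating and destroying mass was known.

**Our Contribution.** We require the prices to be $\gamma$-Lipschitz in the masses, and we use the squared Euclidean cost in fixed dimension $d$. In this setting,

1. we find the best worst-case error up to constants, for all $n,\gamma\ge2$, and conclude that the $O(1/\gamma)$ rate can be made independent of $n$ exactly when $d\le3$;
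2. we attain this error with a joint regularizer of $(f,g)$ that only destroys mass, has sparse plans, and leads to a quadratic program with $O(n)$ variables; and
3. for $d\ge3$, we prove a lower bound on the amount of mass that must be changed, sharp for $d\ge5$, and deduce that regularizers that only create mass have no rate that is uniform in $n$.

Our lower bounds cover regularizers of the original form $\phi(f)+\varphi(g)$. We show that this form also attains the best error when $d\neq4$, and comes within a logarithmic factor when $d=4$.

## 2 Preliminaries

### 2.1 Definitions

Let $X$ and $Y$ be sets of at most $n$ sources and at most $n$ targets. Unless we say otherwise, $X,Y\subset[0,1]^d$ and $C(x,y)=|x-y|^2$. A *node* is a source or a target, so a point of $X\cap Y$ gives two nodes.

Masses $z=(a,b)$ and prices $p=(f,g)$ are vectors indexed by nodes. We write $\mathcal Z$ for the set of pairs of probability vectors. The *slack* of a pair is $\operatorname{sl}_p(x,y)=C(x,y)-f(x)-g(y)$, and the pair is *tight* if its slack is zero. The set $\mathcal K$ of *feasible* prices consists of those with no negative slack. A *shift* replaces $(f,g)$ by $(f+t,g-t)$. For a matrix $P$, let $z_P=(P\mathbf 1,P^T\mathbf 1)$. Constants in $\lesssim$, $\gtrsim$ and $\asymp$ depend only on $d$.

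### 2.2 Background Problem Formulations

By linear programming duality, the transport cost is $\mathrm{OT}(z)=\max_{p\in\mathcal K}\langle p,z\rangle$.

**Problem 1 (DROT).** Given $z\in\mathcal Z$, $\gamma>0$, and a convex function $\Phi$ with values in $[0,\infty]$, find
$$\mathrm{DROT}(z)=\max_{p\in\mathcal K}\ \langle p,z\rangle-\Phi(p)/\gamma .$$

The regularizer $\Phi$ may depend on $X$, $Y$ and $\gamma$, but not on $z$. We call it *split* if $\Phi(f,g)=\phi(f)+\varphi(g)$, as in Sonthalia and Gilbert (2020). Their three examples are nonnegative after adding a constant.

A *plan* for $z$ and a maximizer $p$ is a Lagrange multiplier for the constraints. That is, it is a matrix $P\ge0$, supported on the tight pairs of $p$, with
$$\gamma(z-z_P)\in\partial\Phi(p).$$
We say that $\Phi$ *only destroys mass* if every $z\in\mathcal Z$ has a plan with $z_P\le z$. It *only creates mass* if every $z\in\mathcal Z$ has a plan with $z_P\ge z$.

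### 2.3 Stable dual regularization

Rescaling $\Phi$ has the same effect as changing $\gamma$, so regularizers can be compared only after a normalization. We normalize by how steady the prices are.

**Definition 1.** The regularizer $\Phi$ is *$\gamma$-stable* if Problem 1 has maximizers $p(z)$ such that
$$\|p(z)-p(z')\|_\infty\le\gamma\|z-z'\|_1\qquad\text{for all }z,z'\in\mathcal Z.$$
Its *error* is $\operatorname{err}(\Phi)=\sup_{z\in\mathcal Z}\,(\mathrm{OT}(z)-\mathrm{DROT}(z))$.

The same Lipschitz bound for any other pair of $\ell_q$ norms implies this one. In particular, a finite regularizer that is $1$-strongly convex for some $\ell_q$ norm is $\gamma$-stable for every $\gamma$. The exponential regularizer is not stable, because a price tends to $-\infty$ as the corresponding mass tends to zero.

**Problem 2.** Determine
$$E_d(n,\gamma)=\sup_{X,Y}\ \inf_{\Phi\ \gamma\text{-stable}}\operatorname{err}(\Phi).$$

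Note that the regularizer is chosen after the points are known.

## 3 Theoretical analysis

We first state the limits that apply to all stable regularizers, and then describe regularizers that reach them. The proofs are in the Appendix.

### 3.1 Solution properties

**Theorem 1.** *Fix $d\ge1$. For all $n\ge2$ and $\gamma\ge2$, we have $E_d(n,\gamma)\asymp\rho_d(n,\gamma)$, where*
$$\rho_d(n,\gamma)=\begin{cases}1/\gamma,& d\le3,\\[2pt] \log\min(n,\gamma)/\gamma,& d=4,\\[2pt] \min\big(n^{1-4/d}/\gamma,\ \gamma^{-2/(d-2)}\big),& d\ge5.\end{cases}$$
*The upper bound is attained by a regularizer that only destroys mass.*

Thus in color transfer, where $d=3$, the error bound need not grow with the number of color centers. In dimension four, it must.

For the logarithmic lower bound, we open warehouses one at a time, each with a random supply and a matching store. The random supplies make it profitable to adjust prices at many length scales. However, an adjustment can make the existing routes non-tight, which loses income. We therefore order the warehouses so that later adjustments never change the price gradient at a warehouse that is already open.

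The next result concerns the marginals.

**Theorem 2.** *Fix $d\ge3$. For every $n\ge2^d+2$ there is a set $X=Y\subset[0,1]^d$ of at most $n$ points such that the following hold for every $\gamma>0$ and every $\gamma$-stable $\Phi$.*

1. *There is a $z\in\mathcal Z$ at which every plan satisfies $\|z-z_P\|_1\gtrsim\min(1,n^{1-2/d}/\gamma)$.*
2. *If $\Phi$ only creates mass, then $\operatorname{err}(\Phi)\gtrsim\min(1,n^{1-2/d}/\gamma)$.*

So creation and destruction are not interchangeable. If we only destroy mass, the error can tend to zero uniformly in $n$ as $\gamma\to\infty$. If we only create mass and $d\ge3$, the worst-case error stays above a constant once $n\ge\max(2^d+2,\gamma^{d/(d-2)})$.

### 3.2 Example regularizers

**Quadratic.** This regularizer has the best possible order for general costs, but it can be just as inaccurate on a line.

**Proposition 1.** *Let $n\ge2$ and $\gamma>0$.*

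1. *For any cost with entries in $[0,1]$, $\Phi(p)=\|p\|_2^2$ is $\gamma$-stable and has error at most $\min(1,2n/\gamma)$.*
2. *For the cost $\mathbb 1\{x\ne y\}$ on $n$ points, every $\gamma$-stable regularizer has error $\gtrsim\min(1,n/\gamma)$.*
3. *For the squared distance between $n$ sources in $[0,\frac13]$ and $n$ targets in $[\frac23,1]$, the error of $\|p\|_2^2$ is $\gtrsim\min(1,n/\gamma)$.*

**Midpoint.** One can put a kernel norm directly on $f$ and $g$, which corresponds to the penalties of Manupriya, Nath, and Jawanpuria (2024). Optimal prices have kinks, however. We instead regularize a function $w$ that divides the cost of each route between pickup and delivery, and that depends only on the midpoint of the route. Define $p^w=(f^w,g^w)$ by
$$f^w(x)=\min_{y\in Y}\Big\{\tfrac12C(x,y)+w\big(\tfrac{x+y}2\big)\Big\},\qquad g^w(y)=\min_{x\in X}\Big\{\tfrac12C(x,y)-w\big(\tfrac{x+y}2\big)\Big\}.$$
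These prices are always feasible, and each of them is concave in $w$.

For $L\ge1$, let $H_L$ be the space of real trigonometric polynomials $w(s)=\sum_{k\in\mathbb Z^d,\,|k|\le L}\hat w(k)e^{ik\cdot s}$. Give it the norm
$$\|w\|_H^2=S_L\sum_{|k|\le L}(1+|k|)^4|\hat w(k)|^2,\qquad S_L=\sum_{|k|\le L}(1+|k|)^{-4}.$$
The sum $S_L$ has order $1$ for $d\le3$, order $\log(2L)$ for $d=4$, and order $L^{d-4}$ for $d\ge5$. We take
$$L=n^{1/4}\ \text{ for }d\le3,\qquad L=\min\big(n^{1/d},\gamma^{1/(d-2)}\big)\ \text{ for }d\ge4,\tag{1}$$
and we define
$$\Phi_{\rm mid}(p)=5\min\big\{\|w\|_H^2+\|u\|_2^2:\ w\in H_L,\ p\le p^w+u\big\}.\tag{2}$$

**Proposition 2.** *For $n,\gamma\ge2$, the regularizer $\Phi_{\rm mid}$ is convex, differentiable and $\gamma$-stable, and it only destroys mass. Moreover:*

1. *$\operatorname{err}(\Phi_{\rm mid})\lesssim\rho_d(n,\gamma)$.*
2. *Every $z$ has a plan with at most $|X|+|Y|-1$ nonzero entries.*
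3. *If $d\ge5$, every plan satisfies $\|z-z_P\|_1\lesssim\min(1,n^{1-2/d}/\gamma)$.*

For $d\ge5$, this one regularizer therefore has the best order for both the value and the marginals.

The condition $p\le p^w+u$ consists of two linear inequalities for each pair $(x,y)$. Hence DROT with $\Phi_{\rm mid}$ is a convex quadratic program in $(p,w,u)$, with $O(n)$ variables and at most $3n^2$ constraints.

**Split.** The midpoint regularizer is neither split nor strictly convex. We can recover both properties by chaining exponential weights, an idea from online regression (see Gaillard and Gerchinovitz 2015). This construction uses exponentially large nets.

**Proposition 3.** *For $n,\gamma\ge2$, there are nonnegative, differentiable, co-finite functions $\phi,\varphi$, each $1$-strongly convex for $\ell_\infty$, such that $\phi(f)+\varphi(g)$ is $\gamma$-stable. Its error is $\lesssim\rho_d(n,\gamma)$ if $d\ne4$, and $\lesssim(\log\min(n,\gamma))^2/\gamma$ if $d=4$.*

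We do not know whether a split regularizer can attain the single logarithm at $d=4$. We also do not know whether the exponent $1-2/d$ is sharp in part 2 of Theorem 2, or in part 1 when $d=3,4$.

## Appendix: Proofs

### A.1 Two lemmas

In this subsection, $C\ge0$ is any cost and $\Phi$ is $\gamma$-stable. We write $\epsilon=\operatorname{err}(\Phi)$, which we may assume is finite.

**Lemma 1.** *For $z=(a,b)$ and $z'$ in $\mathcal Z$:*

1. *$0\le\Phi(p(z))\le\gamma\epsilon$.*
2. *If $a(x)+b(y)>1$, then $\operatorname{sl}_{p(z)}(x,y)\le\epsilon/(a(x)+b(y)-1)$.*
3. *$\mathrm{DROT}(z')\le\mathrm{DROT}(z)+\langle p(z),z'-z\rangle+\gamma\|z'-z\|_1^2$.*

*Proof.* Let $\pi$ be an optimal coupling of $a$ and $b$. Then
$$\mathrm{OT}(z)-\mathrm{DROT}(z)=\sum_{x,y}\pi(x,y)\operatorname{sl}_{p(z)}(x,y)+\Phi(p(z))/\gamma .$$
All terms on the right are nonnegative, and $\pi(x,y)\ge a(x)+b(y)-1$. This gives parts 1 and 2.

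Using $p(z')$ as a competitor at $z$ gives $\mathrm{DROT}(z')\le\mathrm{DROT}(z)+\langle p(z'),z'-z\rangle$. Part 3 now follows from stability. ∎

**Lemma 2.** *Let $x_0,\dots,x_N$ be distinct sources, and let $y_0$ be a target with $C(x_0,y_0)=0$. Let $\sigma_1,\dots,\sigma_N$ be independent uniform signs. Suppose that feasible prices $(\hat f,\hat g)$ and targets $y_1,\dots,y_N$ are given as functions of the signs, and that*

- *$\hat f(x_0)=\hat g(y_0)=0$;*
- *each pair $(x_t,y_t)$ is tight for $(\hat f,\hat g)$; and*
- *$y_t$ depends only on $\sigma_1,\dots,\sigma_{t-1}$.*

*If $G=\mathbb E\sum_{t=1}^N\sigma_t\hat f(x_t)$ is positive, then*
$$\epsilon\ge\min\Big(\frac G{16N},\frac{G^2}{288\gamma N}\Big).$$

*Proof.* Let $\mu=\min\big(\frac1{4N},\frac G{72\gamma N}\big)$. Set $z_0=(\delta_{x_0},\delta_{y_0})$ and
$$z_t=z_{t-1}+\mu\big((1+\sigma_t)(\delta_{x_t}-\delta_{x_0}),\ \delta_{y_t}-\delta_{y_0}\big).$$
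Then $z_t\in\mathcal Z$ and $\|z_t-z_{t-1}\|_1\le6\mu$. The masses at $x_0$ and $y_0$ remain at least $\frac12$ and $\frac34$. By Lemma 1, the slack of $(x_0,y_0)$ under $p(z_t)$ is at most $4\epsilon$.

Condition on $\sigma_1,\dots,\sigma_{t-1}$. This fixes both $y_t$ and $(f,g)=p(z_{t-1})$. The conditional mean of $\langle p(z_{t-1}),z_t-z_{t-1}\rangle$ is therefore
$$\mu\big(f(x_t)+g(y_t)-f(x_0)-g(y_0)\big)\le\mu\,C(x_t,y_t)+4\mu\epsilon .$$
We sum part 3 of Lemma 1 over $t$ and use $\mathrm{DROT}(z_0)\le\mathrm{OT}(z_0)=0$. This gives
$$\mathbb E\,\mathrm{DROT}(z_N)\le\mu\,\mathbb E\sum_tC(x_t,y_t)+\epsilon+36\gamma N\mu^2 .$$
On the other hand, the prices $(\hat f,\hat g)$ show that
$$\mathbb E\,\mathrm{OT}(z_N)\ge\mu\,\mathbb E\sum_tC(x_t,y_t)+\mu G .$$
Hence $\mu G\le2\epsilon+36\gamma N\mu^2\le2\epsilon+\mu G/2$, and so $\epsilon\ge\mu G/4$. ∎

### A.2 Proof of Theorem 1

The upper bound follows from Proposition 2, proved in A.5. Here we prove that $E_d(n,\gamma)\gtrsim\rho_d(n,\gamma)$.

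**Prices from a test function.** Let $x_0=y_0=0$, fix distinct points $x_1,\dots,x_N\in(0,1)^d$, and let $X=\{x_0,\dots,x_N\}$. Let $h$ be a smooth function, depending on the signs, with compact support in $(0,1)^d$ and $\|\nabla^2h\|\le2$. Matrix norms are Frobenius norms. Put
$$y_t=x_t-\tfrac12\nabla h(x_t).$$
The gradient of $h$ is $2$-Lipschitz and vanishes on the boundary of the cube. So $|y_t-x_t|$ is at most the distance from $x_t$ to the boundary, and $y_t\in[0,1]^d$.

Let $Y$ consist of $0$ and all values of the $y_t$, over all choices of signs. Define feasible prices by
$$\hat f=h|_X,\qquad \hat g(y)=\min_{x\in X}\{|x-y|^2-h(x)\}.$$
For $0\le t\le N$, the function $x\mapsto|x-y_t|^2-h(x)$ is convex and has zero gradient at $x_t$. Thus $(x_t,y_t)$ is tight and $\hat f(x_0)=\hat g(y_0)=0$. Lemma 2 therefore applies provided that
$$\nabla h(x_t)\text{ depends only on }\sigma_1,\dots,\sigma_{t-1}.\tag{3}$$

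Fix a smooth $\chi$ with compact support in $(0,1)^d$ that equals $1$ near $[\frac13,\frac23]^d$. Let $B$ bound both $\|\nabla^2\chi\|$ and the Lipschitz constant of $\nabla^2\chi$. For a cube $Q=c+[0,\ell_Q]^d$, set
$$\chi_Q(x)=\ell_Q^2\,\chi\big((x-c)/\ell_Q\big).$$
Then $\|\nabla^2\chi_Q\|\le B$, and $\nabla^2\chi_Q$ is $(B/\ell_Q)$-Lipschitz.

**One scale.** Divide $[0,1]^d$ into $N=k^d$ equal cubes $Q_t$ with centers $x_t$, and let $h=\frac2B\sum_t\sigma_t\chi_{Q_t}$. Then $\nabla h(x_t)=0$, so (3) holds and $Y=X$. Also $G=2N/(Bk^2)$. For $k^d\le n-1$, Lemma 2 gives
$$E_d(n,\gamma)\gtrsim\min\big(k^{-2},\,k^{d-4}/\gamma\big).$$
Taking $k=1$ gives $E_d\gtrsim1/\gamma$ in every dimension. For $d\ge5$, take $k=\lfloor\min((n-1)^{1/d},\gamma^{1/(d-2)})\rfloor$. The minimum is then $k^{d-4}/\gamma\asymp\rho_d(n,\gamma)$.

**Many scales.** Now let $d=4$. We use a stopped sum over scales, as in the matching lower bound of Ajtai, Komlós, and Tusnády (1984). The additional difficulty is to satisfy (3).

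Subdivide $[0,1]^4$ triadically $K\ge1$ times. This gives a tree of cubes with $N=81^K$ leaves. Every non-leaf cube $Q$ has a central child $Q^\circ$, and $\chi_Q$ equals $\ell_Q^2$ near $Q^\circ$. Order the leaves depth first, *always visiting the central child first*. Let $x_t$ be the center of the $t$-th leaf. For non-leaf $Q$, define
$$\sigma_Q=\operatorname{sign}\sum_{x_t\in Q^\circ}\sigma_t .$$
The sum has an odd number of terms, so $\sigma_Q$ is a uniform sign.

For any cube $Q$ of the tree, let $\mathcal A(Q)$ be the set of its strict ancestors $U$ with $Q\not\subset U^\circ$. The cubes $U^\circ$ for $U\in\mathcal A(Q)$ have disjoint sets of leaves, and all these leaves come before the leaves of $Q$. We record the consequence.

> (∗) The signs $\sigma_U$, $U\in\mathcal A(Q)$, are independent, and they depend only on leaves that precede those of $Q$.

For a cube $R$ and $x\in R$, put
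$$T_R(x)=\sum_{U\supsetneq R}\sigma_U\nabla^2\chi_U(x)=\sum_{U\in\mathcal A(R)}\sigma_U\nabla^2\chi_U(x).$$
Call $Q$ *good* if $\sup_R\|T_R\|\le3B\sqrt K$ for every cube $R\supseteq Q$ of the tree. The root is good, and ancestors of good cubes are good. Since $\mathcal A(R)\subset\mathcal A(Q)$ for $R\supseteq Q$, whether $Q$ is good depends only on the signs in (∗). Define
$$h=\frac1{2B\sqrt K}\sum_{Q\text{ good, non-leaf}}\sigma_Q\chi_Q .$$

*The Hessian is bounded.* Let $x$ be interior to a leaf, and let $R$ be the smallest good non-leaf cube containing $x$. Then
$$\|\nabla^2h(x)\|=\frac{\|T_R(x)+\sigma_R\nabla^2\chi_R(x)\|}{2B\sqrt K}\le2 .$$
By continuity, the bound holds everywhere.

*Condition (3) holds.* Let $Q_t$ be the $t$-th leaf. We have $\nabla\chi_U(x_t)=0$ unless $U\in\mathcal A(Q_t)$. For such $U$, both $\sigma_U$ and the goodness of $U$ are determined by the signs indexed by $\mathcal A(Q_t)$. So (3) follows from (∗). There are at most $K$ of these signs, so $y_t$ takes at most $2^K$ values. Hence $|X|,|Y|\le1+162^K$.

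*Each cube is good with probability at least $\frac34$.* Fix $Q$ and a point $x\in Q$. As $R$ descends from the root to $Q$, the matrices $T_R(x)$ are partial sums of at most $K$ independent centered terms, each of norm at most $B$. By Kolmogorov's maximal inequality, with probability at least $\frac34$ they all have norm at most $2B\sqrt K$. Since $R$ has diameter $2\ell_R$, for every $x'\in R$ we have
$$\|T_R(x')-T_R(x)\|\le\sum_{U\supsetneq R}2B\ell_R/\ell_U\le B .$$
So $Q$ is good on this event.

*The gain is large.* The goodness of $Q$ is independent of the signs inside $Q$. If $x_t\in Q\setminus Q^\circ$, then $\sigma_t$ is independent of the pair consisting of $\sigma_Q$ and the goodness of $Q$, so the corresponding term has mean zero. Therefore
$$G=\frac1{2B\sqrt K}\sum_{Q\text{ non-leaf}}\Pr(Q\text{ good})\;\ell_Q^2\;\mathbb E\Big|\sum_{x_t\in Q^\circ}\sigma_t\Big| .$$
The inner sum has $N\ell_Q^4/81$ terms. By Khintchine's inequality, its mean absolute value is $\gtrsim\sqrt N\ell_Q^2$. Each level contributes $1$ to $\sum_Q\ell_Q^4$, so that sum equals $K$. Hence $G\gtrsim\sqrt{KN}$.

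Lemma 2 now gives $\epsilon\gtrsim\min(\sqrt{K/N},K/\gamma)$. Choose the largest $K$ with $1+162^K\le\min(n,\gamma)$. Then $\sqrt{KN}\le\gamma$, so the minimum is $K/\gamma\asymp\rho_4(n,\gamma)$. If there is no such $K\ge1$, then $\min(n,\gamma)<163$ and the one-scale bound $1/\gamma$ suffices. ∎

### A.3 Proof of Theorem 2

Let $A=0$, $A'=e_1$ and $o=e_1/2$. Set $k=\lfloor(n-2)^{1/d}\rfloor\ge2$ and $\ell=1/(100k\sqrt d)$. Define
$$\Gamma=o+\ell\{0,\dots,k-1\}^d,\qquad X=Y=\Gamma\cup\{A,A'\}.$$
Every point of $\Gamma$ is within $0.01$ of $o$. We call the nodes at points of $\Gamma$ *grid nodes*, and the other four nodes *far nodes*. Put
$$N=k^d-1,\qquad q=2^{-d-3},\qquad \mu=\min\Big(\frac1{4N},\frac{\ell^2}{9\gamma}\Big).$$

**Few pairs are nearly tight.** For feasible $p$, call a pair in $\Gamma\times\Gamma$ *nearly tight* if its slack is less than $\ell^2$. We use a discrete form of Minty's (1962) parametrization. If two different pairs in $\Gamma\times\Gamma$ satisfy $x+y=x'+y'$, then
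$$\operatorname{sl}_p(x,y)+\operatorname{sl}_p(x',y')=\operatorname{sl}_p(x,y')+\operatorname{sl}_p(x',y)+2|x-x'|^2\ge2\ell^2 .$$
So they are not both nearly tight. It follows that there are at most $(2k-1)^d\le2^{d+1}N$ nearly tight pairs. It also follows that, for $x\ne o$, at most one of $(x,o)$ and $(o,x)$ is nearly tight.

**Many nodes are stranded.** Switch on each of the $2N$ grid nodes away from $o$ independently with probability $q$. Give each switched-on node mass $\mu$, and put the remaining mass on each side at $o$. This defines a random $z\in\mathcal Z$ with $a(o),b(o)\ge\frac34$. Call a switched-on node *stranded* if all its tight partners under $p(z)$ have mass zero.

Forcing one or two given nodes to be on changes $z$ by at most $4\mu$ in $\ell_1$. By stability, it changes each slack by at most $8\gamma\mu<\ell^2$. The forced configuration has the conditional law of $z$ given that those nodes are on. Thus, for switchable nodes $\alpha,\beta$ on opposite sides,
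$$\Pr(\alpha\text{ is on and not tight with }o)\ge q\Pr(\alpha\text{ is not nearly tight with }o),$$
$$\Pr(\alpha,\beta\text{ are on and tight})\le q^2\Pr(\alpha,\beta\text{ are nearly tight}).$$
Summing the first inequality over $\alpha$ gives at least $qN$. Summing the second over pairs gives at most $2^{d+1}q^2N$, and each pair involves two nodes. So the expected number of stranded nodes is at least $qN-2^{d+2}q^2N=qN/2$.

Fix a $z$ whose stranded nodes have total mass
$$M\ge\mu qN/2\asymp\min(1,n^{1-2/d}/\gamma).$$

**Part 1.** Let $P$ be a plan for $z$, and let $F$ be the sum of $z_P$ over the stranded nodes. All this flow has its other end at nodes of mass zero. Hence $\|z-z_P\|_1\ge|M-F|+F\ge M$.

**Part 2.** Let $\epsilon=\operatorname{err}(\Phi)$. We may assume that $\epsilon\le0.01$. Let $p=p(z)$, and take a plan with $\zeta=z_P-z\ge0$. Let $p'=p(\delta_A,\delta_{A'})$ and $p''=p(\delta_{A'},\delta_A)$.

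Since $-\gamma\zeta\in\partial\Phi(p)$, Lemma 1 gives
$$\langle\zeta,p-p'\rangle\le(\Phi(p')-\Phi(p))/\gamma\le\epsilon,$$
and the same holds for $p''$. Thus the feasible vector $\bar p=(p'+p'')/2$ satisfies
$$\langle\zeta,p-\bar p\rangle\le\epsilon.\tag{4}$$
The vector $\zeta$ has equal total mass on the two sides. We may therefore shift each of $p,p',p''$ without affecting (4) or any slack.

Shift $p'$ so that $f'(A)=g'(A')$. By Lemma 1, this common value lies in $[0.495,0.5]$. Feasibility gives $f'(A'),g'(A)\le-0.495$. It also gives $p'\le0.51^2-0.495<-0.23$ at every grid node. Treating $p''$ symmetrically, we obtain
$$\bar p\le-0.23\text{ at grid nodes},\qquad \bar p\le0.01\text{ at far nodes}.$$

Shift $p$ so that $f(o)=g(o)$. By Lemma 1, this value is at least $-0.01$. Feasibility then gives $p\le0.02$ at grid nodes and $p\le0.26$ at far nodes. The cost between a grid node and a far node is at least $0.49^2>0.24$. Consequently,

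- a grid node in any tight pair has $p\ge-0.02$; and
- a far node that is tight with a grid node has $p\ge0.22$.

In both cases $p-\bar p\ge\frac15$ at that node.

We now bound the left side of (4) from below. A grid node with $\zeta>0$ carries flow, so it lies in a tight pair. At far nodes $\zeta=z_P$, so their contribution can be summed over the entries of $P$. An entry joining two far nodes is tight for $p$ and contributes $P(x,y)\operatorname{sl}_{\bar p}(x,y)\ge0$. Therefore
$$\epsilon\ge\frac15\Big(\sum_{\text{grid nodes }\alpha}\zeta_\alpha+\text{total flow between grid nodes and far nodes}\Big).$$

Since $z_P\ge z$, the stranded nodes carry flow at least $M$. The other end of this flow is either a grid node of mass zero, where it is counted in $\zeta$, or a far node. So the bracket is at least $M$, and $\epsilon\ge M/5$. ∎

### A.4 Proof of Proposition 1

Every $z\in\mathcal Z$ has optimal prices satisfying
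$$f(x)=\min_y\{C(x,y)-g(y)\},\qquad g(y)=\min_x\{C(x,y)-f(x)\},\qquad\|p\|_\infty\le\max C.\tag{5}$$
To obtain them, start from any optimal pair, apply the two displayed updates in turn, and shift so that $\max g=0$.

For part 1, $p(z)$ is the Euclidean projection of $\gamma z/2$ onto $\mathcal K$, which gives stability. The competitor $p=0$ shows that the error is at most $1$. The competitor (5) shows that it is at most $2n/\gamma$.

For part 2, apply Lemma 2 with $N=n-1$, $y_t=x_t$, and $\hat f(x_t)=-\hat g(x_t)=\sigma_t/2$ for $t\ge1$. Here $G=N/2$.

For part 3, take uniform masses, so that $\mathrm{OT}(z)\ge\frac19$ and $\|z\|_2^2=2/n$. If $\langle p(z),z\rangle\le\frac1{18}$, the error is at least $\frac1{18}$. Otherwise Cauchy–Schwarz gives $\|p(z)\|_2^2\ge n/648$, and the error is at least $n/(648\gamma)$. ∎

### A.5 Proof of Proposition 2

By Cauchy–Schwarz, $\|w\|_\infty\le\|w\|_H$ on $H_L$. For $d=4$, this is the frequency cutoff estimate behind inequalities of Brezis–Gallouët (1980) type. It follows that
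$$\|p^w-p^{w'}\|_\infty\le\|w-w'\|_H.\tag{6}$$

The next lemma uses the classical fact that a $C^{1,1}$ function can be inserted between a semiconvex function and a semiconcave function above it (Lasry and Lions 1986; Bernard 2010). We prove the case that we need.

**Lemma 3.** *For every feasible $p$ there is a $w\in H_L$ with $\|w\|_H^2\lesssim S_L$ such that, after a shift of $p$, we have $p\le p^w+\delta$ with $0\le\delta\lesssim L^{-2}$.*

*Proof.* Let $F(t)=\min_{y\in Y}\{|t-y|^2-g(y)\}$, so that $F\ge f$ on $X$. We can write $F(t)=|t|^2-v(t)$, where $v$ is convex and $2\sqrt d$-Lipschitz on $\mathbb R^d$. Define
$$W(s)=\max_t\{F(t)-2|t-s|^2\}=2|s|^2-\min_t\{v(t)+|t-2s|^2\}.$$
The minimum is a Moreau envelope of $v$, evaluated at $2s$. The gradient of that envelope is $2$-Lipschitz and bounded by $2\sqrt d$. Hence $\nabla W$ is $12$-Lipschitz and $|\nabla W(0)|\le4\sqrt d$.

Let $s=(x+y)/2$ with $x\in X$ and $y\in Y$. Taking $t=x$ gives $W(s)\ge f(x)-\frac12C(x,y)$. The inequality $|t-y|^2\le2|t-s|^2+2|s-y|^2$ gives $W(s)\le\frac12C(x,y)-g(y)$. Thus $p\le p^W$. After subtracting a constant from $W$ and shifting $p$, we may assume that $W(0)=0$.

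Multiply $W$ by a fixed smooth cutoff that equals $1$ on $[0,1]^d$ and is supported in $(-\pi,\pi)^d$. Extend the product periodically and call it $V$. This function and its weak derivatives up to order two are bounded by a constant depending only on $d$. By Parseval's identity, $\sum_k(1+|k|)^4|\hat V(k)|^2\lesssim1$.

Fix a smooth even $\eta$, supported in the unit ball, with $0\le\eta\le1$ and $\eta(0)=1$. Define $w$ by $\hat w(k)=\eta(k/L)\hat V(k)$. Then $w\in H_L$ and $\|w\|_H^2\lesssim S_L$.

We also have $w(s)=\int V(s-t/L)\kappa(t)\,dt$, where $\kappa$ is the inverse Fourier transform of $\eta$. This kernel is an even Schwartz function with integral $1$. In the Taylor expansion of $V$ at $s$, the linear term therefore integrates to zero, and $\|w-V\|_\infty\lesssim L^{-2}$. All midpoints lie in $[0,1]^d$, where $V=W$, so the lemma follows. ∎

**Convexity and gradient.** The condition $p\le p^w+u$ is a system of linear inequalities in $(p,w,u)$. So $\Phi_{\rm mid}$ is finite and convex. A minimizer in (2) has $u=(p-p^w)_+$. For any vector $e$, using $(w,u+e)$ at $p+e$ gives
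$$\Phi_{\rm mid}(p+e)\le\Phi_{\rm mid}(p)+10\langle u,e\rangle+5\|e\|_2^2 .$$
Hence $\Phi_{\rm mid}$ is differentiable, with $\nabla\Phi_{\rm mid}(p)=10u\ge0$.

**Stability.** First assume that all entries of $z$ and $z'$ are positive. Write $\xi=(w,u)$ and $\|\xi\|^2=\|w\|_H^2+\|u\|_2^2$. Problem 1 maximizes $\langle p,z\rangle-\frac5\gamma\|\xi\|^2$ over the polyhedron defined by $p\in\mathcal K$ and $p\le p^w+u$.

On this polyhedron, every entry of $p$ is at most $d+2\|\xi\|$. Since $z>0$, the superlevel sets of the objective are compact, and maximizers exist. Let $(p,\xi)$ and $(p',\xi')$ be maximizers for $z$ and $z'$, and let $\tau=\|\xi-\xi'\|$. Adding the two first-order optimality conditions gives
$$\frac{10}\gamma\tau^2\le\langle p-p',z-z'\rangle\le\|p-p'\|_\infty\|z-z'\|_1.\tag{7}$$

We claim that $\|p-p'\|_\infty\le3\tau$. By (6), the vectors $p^w+u=\max(p,p^w)$ and $p^{w'}+u'=\max(p',p^{w'})$ differ by at most $2\tau$ in each entry. Fix a node $\alpha$.

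Suppose first that $p_\alpha\ge p^w_\alpha-\tau$. Then
$$p'_\alpha\le\max(p_\alpha,p^w_\alpha)+2\tau\le p_\alpha+3\tau .$$

Suppose instead that $p_\alpha<p^w_\alpha-\tau$. A small increase in $p_\alpha$ would improve the objective and preserve $p\le p^w+u$. So $\alpha$ must be tight with some node $\beta$. Since $p^w$ is feasible,
$$p_\beta-p^w_\beta\ge p^w_\alpha-p_\alpha>\tau .$$
Thus $u_\beta>\tau$, and so $u'_\beta>0$. At $\beta$, the two maxima above therefore equal $p_\beta$ and $p'_\beta$, and $p'_\beta\ge p_\beta-2\tau$. Feasibility of $p'$ on the pair formed by $\alpha$ and $\beta$ now gives $p'_\alpha\le p_\alpha+2\tau$.

Exchanging the roles of $p$ and $p'$ proves the claim. With (7), it gives $\|p-p'\|_\infty\le\frac9{10}\gamma\|z-z'\|_1$. The map $p(z)$ extends to all of $\mathcal Z$ with the same Lipschitz constant. Limits of maximizers are maximizers, because $\Phi_{\rm mid}$ is continuous.

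**Error.** Apply Lemma 3 to optimal prices $p^*$ for $z$. The competitor $p^*$, shifted as in the lemma, loses no income and has $\Phi_{\rm mid}(p^*)\le5\|w\|_H^2+10n\delta^2$. The competitor $p^w$ loses at most $2\delta$ and has $\Phi_{\rm mid}(p^w)\le5\|w\|_H^2$. Therefore
$$\operatorname{err}(\Phi_{\rm mid})\lesssim\frac{S_L}\gamma+\min\Big(\frac{n}{\gamma L^4},\frac1{L^2}\Big).\tag{8}$$
With $L$ as in (1), the minimum is at most $1/\gamma$ for $d\le3$, and at most $L^{d-4}/\gamma$ for $d\ge4$. So the right side has order $S_L/\gamma\asymp\rho_d(n,\gamma)$.

**Plans.** Multipliers exist because the objective is differentiable and the constraints are linear. Every plan satisfies $z-z_P=10u/\gamma\ge0$, so mass is only destroyed.

Given a plan $P$, consider the nonnegative matrices with the same marginals and with support inside that of $P$. Each of them is a plan. An extreme point of this set is supported on a forest, which proves part 2.

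Finally, Lemma 1 gives $5\|u\|_2^2\le\gamma\operatorname{err}(\Phi_{\rm mid})$. Hence
$$\|z-z_P\|_1\le\frac{10}\gamma\sqrt{2n}\,\|u\|_2\le\sqrt{40\,n\operatorname{err}(\Phi_{\rm mid})/\gamma}.$$
For $d\ge5$, this is $\lesssim n^{1-2/d}/\gamma$. Also $\|z-z_P\|_1\le2$, because $0\le z_P\le z$. This proves part 3. ∎

### A.6 Proof of Proposition 3

We use the following theorem of Bronshtein (1976). For $0<\delta\le1$, the convex functions on $[0,1]^d$ that are bounded by $\Lambda$ and $\Lambda$-Lipschitz have a $\delta$-net in the uniform norm of size at most $\exp(c_{d,\Lambda}\delta^{-d/2})$.

Let $\mathcal F$ be the set of vectors $f$ that occur in (5). Each is the restriction to $X$ of $|x|^2$ minus such a convex function, with $\Lambda\lesssim1$. Choose $K\ge0$ with $2^K\le L<2^{K+1}$, where $L$ is given by (1). For $0\le k\le K$, take a $4^{-k}$-net and lower its elements by $4^{-k}$. This assigns to each $f\in\mathcal F$ a vector $f_k$ with $0\le f-f_k\le2\cdot4^{-k}$.

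Let $\mathcal D_k$ be the set of differences $f_k-f_{k-1}$, with $f_{-1}=0$. For a constant $c=c(d)>0$, its elements have $\ell_\infty$ norm at most $r_k=c4^{-k}$, and $\log|\mathcal D_k|\le m_k=c2^{kd}$. Put
$$J=\sum_{k=0}^Kr_k\sqrt{m_k},\qquad\beta_k=\frac{\sqrt{m_k}}{2Jr_k},$$
$$\psi(a)=\frac14\|a\|_2^2+\sum_{k=0}^K\frac1{\beta_k}\log\Big(\frac1{|\mathcal D_k|}\sum_{h\in\mathcal D_k}e^{\beta_k\langle h,a\rangle}\Big).$$
The second derivative of the $k$-th summand in a direction $v$ is $\beta_k$ times a variance of $\langle h,v\rangle$. Since $\sum_k\beta_kr_k^2=\frac12$, we get
$$\tfrac12\|v\|_2^2\le\nabla^2\psi(a)[v,v]\le\|v\|_1^2 .$$

Let $\phi=\psi^*$. By the duality between smoothness and strong convexity, $\phi$ is finite, differentiable and $1$-strongly convex for $\ell_\infty$. It is co-finite because $\psi$ is finite, and nonnegative because $\psi(0)=0$.

Keeping one term of each inner sum gives $\psi(a)\ge\frac14\|a\|_2^2+\langle f_K,a\rangle-2J^2$. Thus, for every $f\in\mathcal F$ and every vector $e$,
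$$\phi(f_K+e)\le2J^2+\|e\|_2^2 .$$

Construct $\varphi$ in the same way on $Y$. Adding the optimality conditions at $z$ and $z'$ gives
$$\|f-f'\|_\infty^2+\|g-g'\|_\infty^2\le\gamma\langle p-p',z-z'\rangle,$$
which implies stability.

For the error, take $(f,g)$ as in (5) and use the two feasible competitors $(f,g)$ and $(f_K,g_K)$. They give (8) with $J^2$ in place of $S_L$. Finally, $J\asymp\sum_{k\le K}2^{k(d/2-2)}$. So $J^2\asymp S_L$ for $d\ne4$, and $J^2\asymp(\log\min(n,\gamma))^2$ for $d=4$. ∎
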